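# Hebbian networks without spurious memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Hebb's rule, on a suitable fixed set of higher-order synapses, has *no spurious memories*. For $K$ polynomial in $N$, there is a network of $N$ binary neurons and $KN(\ln N)^{O(1)}$ synapses whose fixed points, after $K$ random patterns are stored, are with high probability exactly those patterns. Each basin of attraction reaches almost half the distance between patterns, and the number of synapses is optimal up to the logarithmic factor. There are no hidden units, and the wiring is chosen before the patterns. For *arbitrary* well-separated patterns, $K^{O(1)}N^2$ synapses of order $O(\ln K)$ suffice, and this order is optimal. The networks retain the additivity axiom of Dembo and Zeitouni and give up only the symmetry between neurons. If that symmetry is kept, three memories already require exponentially many synapses.

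## I. INTRODUCTION

Hopfield's network (Ref. 1) stores a pattern by adding to each synapse the product of the activities it joins. With about $N^2/2$ synapses, this Hebbian rule recalls about $N/(4\ln N)$ random patterns exactly (Ref. 2). It also creates many stable states that were never stored (Ref. 3). Later work has gone in three directions.

(a) One may leave Hebb's rule, by unlearning or projection (Ref. 4), or by designing the memories together with the network (Ref. 5). Storing a given pattern is then no longer a matter of adding one term.

(b) One may keep the rule and change the order or the connectivity of the synapses (Refs. 6 and 7). The resulting capacity theorems control the neighborhoods of the memories. They do not exclude fixed points elsewhere.

(c) One may put a steep potential well at each memory. Dembo and Zeitouni (Ref. 8) asked for three properties: (P1) invariance under the isometries of the state space, (P2) additivity over memories, and (P3) absence of spurious minima. They characterized the potentials on $\mathbb R^N$ with these properties by the maximum principle. They also noted that their binary version may have unwanted fixed points, and that their implementation spends one "grandmother cell" on each memory. The exponential memories of Ref. 9 likewise keep an explicit list of the patterns. Ref. 10 replaces the list by random features, and approximates the dynamics without excluding spurious states.

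We ask whether (P3) can be achieved by Hebb's rule itself, with roughly as many synapses per memory as in Hopfield's network. To our knowledge this has not been shown even with polynomially many synapses.

The state space is $\{-1,1\}^N$, with the Hamming distance $d(\cdot,\cdot)$. A *synapse* is a set $e$ of neurons. Its *order* is $|e|$, and $x_e=\prod_{i\in e}x_i$. A *network* is a list of synapses $e_1,\dots,e_r$, with repetitions allowed and counted. A set $U$ of memories is stored by Hebb's rule,

$$V(x)=-\sum_{a=1}^r J_{e_a}x_{e_a},\qquad J_e=\sum_{u\in U}u_e .\tag{1}$$

The list of all pairs gives Hopfield's model. A *fixed point* is a state at which no single flip strictly lowers $V$. A *descent* is a sequence of strictly lowering flips, in any order, continued until it reaches a fixed point. *Steepest descent* always takes a best flip.

Put

$$L=\ln(KN),\qquad Q=L\,K^{1/\ln N}.$$

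When $K$ is bounded by a power of $N$, we have $Q=O(\ln N)$.

**Theorem 1.** For every $\epsilon\in(0,\frac14)$ there is a constant $C$ with the following property. For all large $N$ and all $K\le\exp(N^{1/9})$, there is a network of at most $KNQ^C$ synapses, each of order at most $17L$, such that for $K$ independent uniform memories, with probability at least $1-N^{-2}$:

(a) The fixed points of (1) are exactly the memories.

(b) Every descent that starts within distance $(\frac14-\epsilon)N$ of a memory ends at that memory.

(c) Steepest descent ends within $NQ^C$ flips from every initial state.

On the same event, (a) and (b) hold when only the first $M$ memories are stored, for every $1\le M\le K$.

*Remarks.* (1) In particular, $N^2$ Hebbian synapses can hold $N/(\ln N)^{O(1)}$ memories with no other fixed point. (2) Random memories are about $N/2$ apart, so the radius $N/4$ cannot be improved. (3) At least a constant times $KN/\ln(K+1)$ synapses are necessary, by Theorem 3.

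Section II treats arbitrary memories, using the maximum principle on only $O(\ln K)$ neurons. Section III gives the construction for Theorem 1. Section IV contains the lower bounds. All proofs are in the Appendix.

Both constructions use the following device. Call a function

$$F(z)=\sum_e c_ez_e,\qquad c_e\ge0,$$

a *kernel*, and put $Z=\sum_ec_e=F(1,\dots,1)$. Since $z_i^2=1$, every polynomial with nonnegative coefficients is a kernel. Draw $e_1,\dots,e_r$ independently with probabilities $c_e/Z$. Writing $xu$ for the coordinatewise product, set

$$\widehat W(x)=-\frac ZrV(x),\qquad W(x)=\mathbb E\,\widehat W(x)=\sum_{u\in U}F(xu).\tag{2}$$

A descent of $V$ is an ascent of $\widehat W$. This way of sampling Fourier coefficients is due to Bruck and Smolensky (Ref. 11). The task is to find a kernel for which *every* state outside $U$ has an improving flip, with a margin that survives the sampling.

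## II. ARBITRARY MEMORIES: BASINS OF ATTRACTION AND CONVERGENCE RATE

As in Ref. 8, we assume here only that the memories are separated.

**Theorem 2.** For every $\epsilon\in(0,\frac12)$ there are $C,c>0$ with the following property. For $2\le K\le e^{cN}$ there is a random network of at most $K^CN^2$ synapses, each of order at most $C\ln K$. For every nonempty set $U$ of at most $K$ memories with mutual distances at least $\epsilon N$, this network satisfies the following with probability at least $1-1/K$:

(a) The fixed points of (1) are exactly the memories.

(b) Suppose that $u\in U$ and $d(x,u)\le d(x,v)-\epsilon N$ for every other memory $v$. Then every descent from $x$ ends at $u$, after exactly $d(x,u)$ flips.

(c) Steepest descent ends within $CN$ flips from every initial state.

Thus the network finds the nearest memory except near ties. If $d_{\min}$ is the minimal distance in $U$, each basin contains the ball of radius $(d_{\min}-\epsilon N)/2$.

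Choose uniformly a set $S$ of $m=\lceil3\epsilon^{-1}\ln K\rceil$ neurons, called the *hubs*. The other $n=N-m$ neurons form the *bulk*, and $q(z)$ denotes the mean of $z$ over the bulk. For $y\in\{-1,1\}^S$ define

$$T(y)=\sum_{e\subset S}\frac{y_e}{8m+|e|}=\int_0^1t^{8m-1}\prod_{i\in S}(1+ty_i)\,dt .\tag{3}$$

Write $y^i$ for $y$ with coordinate $i$ flipped. Since $\sum_{i\in S}[(y^i)_e-y_e]=-2|e|y_e$, we have

$$\sum_{i\in S}\,[T(y^i)-T(y)]=16m\,T(y)-2^{m+1}\,1_{y=(1,\dots,1)} .\tag{4}$$

So $T$ is a screened Coulomb potential on the cube of hubs. The kernel is

$$F(z)=T(z_S)\,[2+q(z)]^p,\qquad p=\lceil C_1m\rceil,\tag{5}$$

where $C_1=C_1(\epsilon)$ is large. We take $c$ so small that $m\le\epsilon N/2$ and $p\le n$, and we put $\eta=2^{-23m}$.

With the bulk frozen, the second factor in (5) only assigns a positive charge to each memory. The maximum principle holds whatever the charges are. It forces the hubs to select one memory, which then dominates the field on the bulk. This use of the maximum principle comes from Ref. 8. Separating patterns by a few random coordinates is the idea of bit-sampling hashing (Ref. 12).

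**Lemma 1.** Suppose that no two memories agree on $S$.

(a) If $x\notin U$, then either some hub flip raises $W$ by at least $W(x)$, or some bulk flip raises it by at least $pW(x)/(3n)$.

(b) If $x$ and $u$ are as in Theorem 2(b), every flip toward $u$ raises $W$ and every other flip lowers it. The size of the change is at least $\eta$ for a hub, and at least $\eta/n$ for a bulk neuron.

## III. RANDOM MEMORIES AT NEARLY OPTIMAL LOAD

The values of (5) range over a power of $K$, and sampling costs the square of that range. For Theorem 1 we need a kernel with $Z\le Q^C$ whose margins are inverse powers of $L$, apart from a factor $1/N$ in the bulk.

Divide the neurons into three groups:

- the *core*, consisting of the first $k=\lceil6L\rceil$ neurons;
- the next $m=\lceil L^8\rceil$ neurons, the *hubs*;
- the remaining $n=(1-o(1))N$ neurons, the *bulk*.

Let $\sigma(z)$ and $q(z)$ be the means of $z$ over the hubs and over the bulk. For $1\le i\le k$ put

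$$P_i(z)=\prod_{i'\le i}\frac{1+z_{i'}}2,\qquad \lambda_i=\min\{1,(2^i/K)^{1/2}\},\qquad \ell(z)=\sum_{i=1}^kP_i(z).$$

Then $\ell(xu)$ is the length of the common prefix of $x$ and $u$ within the core. This quantity is familiar from tries and from the LeadingOnes function (Ref. 13).

Set $q_0=\frac12+\epsilon$, $q_1=\frac12+\frac32\epsilon$, $t=\lceil10L\rceil$, $j=\lceil3L/\ln N\rceil$, and $p=\lceil C_2(j+\ln L)\rceil$. Define

$$G(\sigma)=L^4\Big(\frac{1+\sigma}2\Big)^t,\qquad H(q)=L^{-9}q^{2j+2}\Big(\frac{1+q}{1+q_0}\Big)^p .\tag{6}$$

We choose $C_2=C_2(\epsilon)$ so that $H(q_1)\ge L^{11}$. Note that $j+p=o(L)$. The kernel is

$$F=\sum_{i=1}^k\lambda_iP_i\;+\;P_k(2+\sigma)^2\;+\;G(\sigma)\Big(2+q+\frac\ell k\Big)\;+\;\sigma H(q)\;+\;L^{-10}H(q)^2 .\tag{7}$$

For large $N$ it has degree at most $17L$. Its coefficients are nonnegative, and $1\le Z\le Q^C$.

The first term completes the core to that of some memory. Through the second, the core attracts the hubs. Through the third, hubs that match a memory attract the core and the bulk. The last term is the well that provides the basin of attraction.

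The fourth term handles the main difficulty. If the hubs favor one memory and a well favors another, their fields can cancel on many bulk neurons, and sampling noise could then create fixed points. The fourth term settles such a conflict among the hubs before it can arise in the bulk. It pushes hard on the hubs, while its field on the bulk carries the factor $\sigma$, which is nearly zero as long as the hubs match a different memory.

Below, constants depend only on $\epsilon$, and $N$ is large. The *overlap* of two states on a group of neurons is the mean of their product over that group.

**Lemma 2.** With probability at least $1-N^{-3}$ the following hold, simultaneously for every $M\le K$, where $U$ consists of the first $M$ memories.

(a) Any two memories differ on the core. Their hub overlap is $O(L^{-7/2})$, and their bulk overlap is at most $N^{-1/3}$ in absolute value.

(b) For every $i\le k$, each prefix of length $i$ is shared by $M2^{-i}+O(\sqrt{M2^{-i}L}+L)$ memories of $U$.

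(c) $|J_e|=O(L\sqrt M)$ whenever $1\le|e|\le17L$.

**Lemma 3.** Assume the conclusions of Lemma 2, and put $\gamma=L^{-16}\sqrt{M/K}$.

(a) At each $x\notin U$, at least one of the following holds:

- (i) some flip raises $W$ by at least $\gamma$;
- (ii) $x$ agrees with a memory $v$ on the core and the hubs, and every flip toward $v$ raises $W$ by at least $1/n$.

(b) There is a number $W_0$, independent of $x$, such that $|W(x)-W_0|\le Q^C$ for all $x$. If $q(xu)\le q_0$ for all $u\in U$, then $W(x)\le W_0+O(L^4)$. If $q(xu)\ge q_1$ for some $u\in U$, then $W(x)\ge W_0+L^{11}$.

In case (ii) the margin $1/n$ is too small for each flip to be controlled separately after sampling. We control instead the sum over all the wrong neurons. This sum grows with their number fast enough to pay for a union bound over their positions.

## IV. IMPLEMENTATION, COMPLEXITY, AND OPEN QUESTIONS

### A. Implementation

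Each synapse is an integer counter. A memory is stored by adding $u_e$ to it, and erased by subtracting $u_e$. No neuron or synapse belongs to a particular memory.

The synapses are drawn independently, and the proofs work for every $r$ above the stated size. One may therefore draw twice as many and destroy a random half, without affecting the guarantees.

### B. Complexity

A general additive memory has the form $V(x)=-\sum_{u\in U}f(x,u)$. Suppose it is realized by $r$ adjustable quantities, as

$$V(x)=-\sum_{a=1}^rJ_a\phi_a(x),\qquad J_a=\sum_{u\in U}\psi_a(u),$$

with arbitrary functions $\phi_a$ and $\psi_a$. Then $r$ is at least the rank of the matrix $f(x,u)$.

The isometries of the hypercube are generated by sign changes and by permutations of the neurons. Rule (1) is invariant under sign changes. The full property (P1) requires that $f$ depend only on $d(x,u)$.

**Theorem 3.** (a) Let $f(x,u)=f(d(x,u))$, and suppose that a single stored memory is the only fixed point. If every triple of memories with mutual distances at least $N/2$ is stored without spurious fixed points, then the rank is at least $2^{N/72-1}$. If this is required only for three independent uniform memories, with probability at least $1-N^{-2}$, then the rank is at least $2^{\sqrt N/3-1}$ for large $N$.

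(b) Suppose that the fixed points of a network (1) are exactly the $K$ independent uniform memories, with probability at least $\frac12$. Then

$$r\ge\frac{K(N-\log_2K)-1}{\log_2(K+1)} .$$

(c) For each $\epsilon\in(0,\frac12)$ there is $c>0$ such that, for $2\le K\le e^{cN}$, some $K$ states with mutual distances at least $\epsilon N$ cannot all be strict local minima of any polynomial of degree at most $c\ln K$.

By (a), symmetry between the neurons is incompatible with Theorems 1 and 2 already for three memories. By (b), the size in Theorem 1 is optimal up to a power of $Q$. By (c), the order in Theorem 2 is optimal up to a constant, for any learning rule. Parts (b) and (c) use standard counting arguments (cf. Ref. 14).

### C. Open questions

The results are asymptotic, and the powers of $L$ are far too large for practical network sizes. We do not know whether bounded order suffices for Hebb's rule with random memories, or what the best exponent of $K$ in Theorem 2 is. Theorem 1 does not say which memory is reached from beyond distance $(\frac14-\epsilon)N$. Theorem 2(b) gives that information at a higher cost.

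## APPENDIX

We use Bernstein's inequality in the following form. Let $Y$ be the average of $r$ independent copies of a variable that is bounded in absolute value by $B$ and is nonzero with probability at most $\pi$. Then, for $0<\tau\le\pi B$,

$$\mathbb P(|Y-\mathbb EY|\ge\tau)\le2\exp\Big(-\frac{r\tau^2}{4\pi B^2}\Big).\tag{A1}$$

For a given state $x$ we write $q_u=q(xu)$, and similarly $\sigma_u$ and $\ell_u$.

**Proof of Lemma 1.** Clearly $T\le2^m$. Restricting the integral in (3) to $[\frac14,\frac12]$ shows that $T\ge2^{-20m}$, and that changing a coordinate from $-1$ to $1$ raises $T$ by at least $2^{-20m}$.

Put $h_u=(2+q_u)^p\ge1$. A bulk flip changes $q_u$ by $\pm2/n$. Since $p\le n$, it multiplies $h_u$ by a factor in

$$\Big[1+\frac{2p}{3n},\,1+\frac{7p}n\Big]\ \text{ if it is toward }u,\qquad\Big[1-\frac{2p}n,\,1-\frac p{3n}\Big]\ \text{ otherwise.}\tag{A2}$$

(a) By (4),

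$$\sum_{i\in S}[W(x^i)-W(x)]=16mW(x)-2^{m+1}\sum_{v\in U:\ v_S=x_S}h_v .$$

Suppose that no hub flip gains as much as $W(x)$. Then the left side is less than $mW(x)$. Hence there is a memory $v$ with $v_S=x_S$, unique by assumption, and $2^{m+1}h_v>15mW(x)$.

Jensen's inequality applied to the sum in (3) gives $T(1,\dots,1)\ge2^{m+1}/(17m)$. Therefore $F(xv)>\frac{15}{17}W(x)$. Since $x\ne v$, some bulk neuron differs from $v$. By (A2), flipping it gains at least

$$\frac{2p}n\Big(\frac13\cdot\frac{15}{17}-\frac2{17}\Big)W(x)\ge\frac p{3n}W(x).$$

(b) Since $m\le\epsilon N/2$, we have $q_u-q_v\ge\epsilon$ for $v\ne u$. For large $C_1$ it follows that

$$\sum_{v\ne u}h_v\le Ke^{-\epsilon p/3}h_u\le2^{-30m}h_u .$$

A hub flip changes the term of $u$ by at least $2^{-20m}h_u$ in the asserted direction. It changes all other terms together by at most $2^{-29m}h_u$. For a bulk flip the corresponding bounds are $\frac p{3n}2^{-20m}h_u$ and $\frac{7p}n2^{-29m}h_u$. In both cases the second bound is at most half the first, which proves the claim. □

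**Proof of Theorem 2.** Two given memories agree on $S$ with probability at most $(1-\epsilon)^m\le K^{-3}$. So the hypothesis of Lemma 1 fails with probability at most $1/(2K)$.

Each sampled synapse contains at most $m$ hubs and $p$ bulk neurons. By symmetry, it contains a given bulk neuron with probability at most $p/n$. Both $Z$ and $1/\eta$ are bounded by powers of $K$.

Let $\widehat F(z)=(Z/r)\sum_az_{e_a}$. Apply (A1) to $\widehat F(z)$ with $\pi=1$ and $\tau=\eta/(100K)$. For each bulk neuron $i$, apply it also to $\widehat F(z^i)-\widehat F(z)$ with $\pi=p/n$ and $\tau=\eta/(100Kn)$. If $r$ is a sufficiently large power of $K$ times $N^2$, a union bound over $z$ and $i$ has total probability at most $1/(2K)$.

Outside that event, summing over the memories shows that $|\widehat W-W|\le\eta/100$ everywhere, and that bulk increments of $\widehat W$ and $W$ differ by at most $\eta/(100n)$.

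The signs in Lemma 1(b) are therefore those of $\widehat W$. A flip toward $u$ preserves the hypothesis on $x$. This proves (b), and shows that each memory is a strict local minimum of $V$.

Since $W\ge\eta$, Lemma 1(a) shows that at every $x\notin U$ some flip multiplies $\widehat W$ by at least $1+p/(4n)$. This proves (a). Finally, $\eta/2\le\widehat W\le KZ$, so $\ln\widehat W$ ranges over an interval of length $O(p)$. This proves (c). □

**Proof of Lemma 2.** Two cores coincide with probability at most $K^22^{-k}\le N^{-4}$. By Hoeffding's inequality, with probability at least $1-N^{-4}$ all hub overlaps are $O(\sqrt{L/m})$ and all bulk overlaps are $O(\sqrt{L/n})$. Since $L\le2N^{1/9}$, this gives (a).

Part (b) follows from Bernstein's inequality for binomial variables, with a union bound over the $e^{O(L)}$ choices of $M$ and of the prefix. Part (c) follows from Hoeffding's inequality, with a union bound over the $e^{O(L^2)}$ choices of $M$ and $e$. With large implied constants, each fails with probability at most $N^{-4}$. □

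**Proof of Lemma 3.** We first collect some estimates that hold at every state.

For signs $x,u,v$ we have $xu+xv\le1+uv$. So for distinct memories,

$$\sigma_u+\sigma_v\le1+o(1),\qquad q_u+q_v\le1+o(1).\tag{A3}$$

In particular, at most one memory has $\sigma_u>0.6$, and at most one has $q_u>q_0$. Since $0.8^t\le e^{-2.2L}$ and $K\le e^L$,

$$\sum_{u:\ \sigma_u\le0.6}G(\sigma_u)\le e^{-L}.\tag{A4}$$

Consider the unit vectors $(u_{\rm bulk}/\sqrt n)^{\otimes j}$, $u\in U$. The off-diagonal entries of their Gram matrix are at most $N^{-j/3}\le1/K$ in absolute value, so its norm is at most 2. Testing against $(x_{\rm bulk}/\sqrt n)^{\otimes j}$ gives

$$\sum_{u\in U}q_u^{2j}\le2 .\tag{A5}$$

Since $j+p=o(L)$, definition (6) gives

$$\begin{aligned}&0\le H(q)\le2L^{-9}q^{2j},\quad|H'(q)|\le L^{-8}q^{2j}&&\text{for }-1\le q\le q_0+2/n,\\&0\le H'(q)\le LH(q)&&\text{for }\tfrac12\le q\le1.\end{aligned}\tag{A6}$$

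Together with (A5), this yields

$$\sum_{u:\ q_u\le q_0}H(q_u)\le4L^{-9}.\tag{A7}$$

Finally, put $W_0=M\sum_i\lambda_i2^{-i}$. We have $\lambda_i\le1$ and $\lambda_i\sqrt{M2^{-i}}\le1$. So Lemma 2(b) gives

$$\sum_{u\in U}\sum_{i=1}^k\lambda_iP_i(xu)=W_0+O(L^2).\tag{A8}$$

(a) There are four cases.

*Case 1: the core of $x$ agrees with no memory.* Let $i=1+\max_u\ell_u\le k$, and flip neuron $i$. This increases $\ell_u$ for the memories attaining the maximum. It leaves every other $\ell_u$ unchanged, because the first disagreement with such a memory comes before $i$.

The kernel depends on the core only through $\ell$, and each of its terms is nondecreasing in $\ell$. So the gain is at least $\lambda_i$. No memory has the prefix $(x_1,\dots,x_i)$, so Lemma 2(b) gives $M2^{-i}=O(L)$. Hence $\lambda_i\ge c\sqrt{M/(KL)}\ge\gamma$, and (i) holds.

In the remaining cases the core agrees with a unique memory $w$.

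*Case 2: the hubs agree with no memory.* Let $v$ maximize $\sigma_v$ and let $u$ maximize $q_u$. The memories $w,v,u$ need not be distinct. By (A3), (A4) and (A7), the change in $W$ under a hub flip equals, up to $O(L^{-17})$, the change in

$$(2+\sigma_w)^2+b\,G(\sigma_v)+H(q_u)\,\sigma_u .\tag{A9}$$

Here $b=2+q_v+\ell_v/k\in[1,4]$ and $H(q_u)\ge0$ are unaffected by the flip. Each term of (A9) is a convex nondecreasing function of one hub overlap.

Let $D_w,D_v,D_u$ be the sets of hubs at which $x$ differs from $w,v,u$. All three are nonempty.

Suppose that two hubs $i,i'$, possibly equal, together meet all three sets. Add the changes in (A9) caused by $x\to x^i$ and by $x\to x^{i'}$. Each overlap moves by $\pm2/m$, and moves upward in at least one of the two flips. By convexity and monotonicity, each term contributes a nonnegative amount, and the first contributes at least $8/m^2$.

If there is no such pair of hubs, the three sets are pairwise disjoint. Then $w,v,u$ are distinct, and by Lemma 2(a) the sizes of any two of the sets add up to $(\frac12+o(1))m$. It follows that $\sigma_v=\frac12+o(1)$. By (A4) the middle term of (A9) may then be dropped. The preceding argument applies to the other two terms, with any $i\in D_w$ and $i'\in D_u$.

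In either situation some flip gains at least $4/m^2-O(L^{-17})\ge\gamma$, and (i) holds.

*Case 3: the hubs agree with a memory $v\ne w$.* Flip the first core neuron at which $x$ differs from $v$. The term $G(1)\ell_v/k$ gains at least $L^4/k\ge L^3/7$. By (A4) and (A8), all other terms together change by $O(L^2)$. So (i) holds.

*Case 4: the core and the hubs agree with the same memory $v$.* By Lemma 2(a), $|\sigma_u|=O(L^{-7/2})$ for all $u\ne v$.

Suppose first that $H(q_u)\ge L^6$ for some $u\ne v$. Then $q_u>q_0$, and every other memory, including $v$, is covered by (A7). Flip a hub at which $u$ and $v$ differ. The term $\sigma_uH(q_u)$ gains at least $2L^6/m$. The second and third terms of $F(xv)$ lose at most $(12+4L^4t)/m=O(L^5/m)$. Everything else changes by $O(L^{-17})$. So (i) holds.

Now suppose that $H(q_u)<L^6$ for all $u\ne v$. Flip any bulk neuron $i$ at which $x$ differs from $v$. The term $G(1)q_v$ gains $2L^4/n$. The other terms involving $G$ lose at most $2e^{-L}/n$. It remains to bound the change in $\sigma_uH(q_u)+L^{-10}H(q_u)^2$ for each memory $u$.

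- Consider the memories with $q_u\le q_0$. Any $q$ between $q(xu)$ and $q(x^iu)$ satisfies $q^{2j}\le q(xu)^{2j}+q(x^iu)^{2j}$. By (A5), (A6) and the mean value theorem, their total change is $O(L^{-8}/n)$.
- If $q_v>q_0$, the change for $v$ is nonnegative, since $\sigma_v=1$ and $q_v$ increases.
- At most one $u\ne v$ has $q_u>q_0$. Between its old and new overlaps, (A6) gives $H\le2L^6$ and $0\le H'\le2L^7$. Its change is therefore at most $\frac2n\,[O(L^{-7/2})+4L^{-4}]\,2L^7=O(L^{7/2}/n)$ in absolute value.

The net gain is at least $L^4/n$, so (ii) holds.

(b) By (A3), (A4) and (A8), the first three terms of (7) contribute $W_0+O(L^4)$ to $W$. By (A7), the last two terms contribute $O(L^{-9})$ over all memories with $q_u\le q_0$. At most one memory remains, and its contribution is at most $Q^C$ in absolute value. If it has $q_u\ge q_1$, then $H(q_u)\ge L^{11}$, and its contribution is at least $(L-1)H(q_u)\ge2L^{11}$. All three assertions follow. □

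**Proof of Theorem 1.** Fix memories satisfying Lemma 2, and sample $r$ synapses from (7). Discard the empty ones. Then $\mathbb E\widehat W$ and $W$ differ by a constant, and every remaining coupling is $O(L\sqrt M)$.

First apply (A1) to $\widehat W(x)$ with $\pi=1$, $B=O(ZL\sqrt M)$ and $\tau=\gamma/4$. The factors of $M$ cancel, and the failure probability is at most $2\exp[-r/(KQ^{C'})]$. Take $r\ge KNQ^{C''}$ with $C''$ large. By a union bound, with probability at least $1-N^{-3}$,

$$|\widehat W(x)-\mathbb E\widehat W(x)|\le\gamma/4\qquad\text{for all }x\text{ and all }M\le K.\tag{A10}$$

Next let $x\notin U$ satisfy alternative (ii) of Lemma 3(a). Let $D$ be the nonempty set of bulk neurons at which it differs from $v$, and consider

$$Y=\sum_{i\in D}[\widehat W(x^i)-\widehat W(x)]=-\frac{2Z}r\sum_a|e_a\cap D|\,J_{e_a}x_{e_a}.$$

By the lemma, $\mathbb EY\ge|D|/n$. The kernel is symmetric in the bulk neurons, so a sampled synapse meets $D$ with probability at most $\pi=17L|D|/n$. Apply (A1) with $B=O(ZL^2\sqrt M)$ and $\tau=|D|/(2n)$. For $C''$ large,

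$$\mathbb P\Big(Y\le\frac{|D|}{2n}\Big)\le2\exp\Big(-\frac{r|D|}{KNQ^{C'}}\Big)\le e^{-5L|D|}.$$

The state $x$ is determined by $v$ and $D$. The sum of these bounds over $M$, $v$ and $D$ is at most $K^2\sum_{s\ge1}N^se^{-5Ls}\le2N^{-4}$.

Outside these exceptional events, every $x\notin U$ has a flip that raises $\widehat W$ by at least $\min\{\gamma/2,\,1/(2n)\}$. Hence every fixed point is a memory. For $M=K$, this gain and the bound on $|W-W_0|$ in Lemma 3(b) prove (c).

Now start a descent within distance $(\frac14-\epsilon)N$ of $u\in U$. Initially $q_u\ge\frac12+2\epsilon-o(1)\ge q_1$. By Lemma 3(b) and (A10), $W\ge W_0+L^{11}-1$ throughout the descent.

Suppose that $q_u\le q_0$ at some time. At the first such time $q_u>q_0-2/n$, so by (A3) every memory has bulk overlap at most $q_0$. Then $W\le W_0+O(L^4)$, a contradiction. So the descent ends at a memory whose bulk overlap with $u$ exceeds $q_0$, and this memory is $u$. This proves (b).

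Applied to the initial state $u$, (b) shows that $u$ is a fixed point, since a descent cannot return to its starting state. This completes (a).

The total failure probability, over memories and synapses, is less than $N^{-2}$. By averaging, some fixed list of synapses fails with probability at most $N^{-2}$ over the memories. □

**Proof of Theorem 3.** (a) Put $g(d)=f(d)-f(d+1)$. Then $g(d)>0$ for $0\le d<N$. Otherwise, a maximizer of $f$ on $\{d+1,\dots,N\}$ would give a spurious fixed point for a single memory.

Take three memories with all mutual distances equal to $2d$, where $1\le d\le N/3$. Their coordinatewise majority is at distance $d$ from each. A flip at this state changes $-V$ either by $-3g(d)$ or by $g(d-1)-2g(d)$. So the majority is a spurious fixed point unless

$$g(d)<\tfrac12\,g(d-1).\tag{A11}$$

Under the first hypothesis, (A11) holds for all integers $d\in[N/4,N/3]$. Under the second, it holds for all integers with $|d-N/4|\le\sqrt N$. Indeed, for each such $d$, Stirling's formula shows that a random triple has all mutual distances $2d$ with probability at least $cN^{-3/2}$.

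Expand $f(d(x,u))=\sum_ec_{|e|}x_eu_e$. The rank of this matrix is the sum of $\binom Ni$ over those $i$ with $c_i\ne0$. Let $D$ be the largest value of $\min(i,N-i)$ among them. The rank is at least $\binom ND\ge2^D$.

The sum of $x_eu_e$ over $|e|=i$ is a polynomial of degree $i$ in $d=d(x,u)$, and replacing $i$ by $N-i$ multiplies it by $(-1)^d$. So on each parity class of $d$, the function $g$ agrees with a polynomial of degree at most $D$.

Suppose that (A11) holds for $d_0<d\le d_0+6D+2$. Put $s=2D+1$, and extrapolate $g$ to $d_0$ from the nodes $d_0+2(s+i)$, $0\le i\le D$. The Lagrange coefficients are at most $\binom{s+D}D\binom Di$ in absolute value. Therefore

$$g(d_0)\le2^{s+D}\,2^D\,4^{-s}g(d_0)=\tfrac12g(d_0),$$

which is impossible. It follows that $D>N/72-1$ in the first case, and $D>\sqrt N/3-1$ in the second.

(b) Each $J_e$ takes at most $K+1$ values, so at most $(K+1)^r$ sets of fixed points can occur. The memories form a given set of at most $K$ states with probability at most $(K2^{-N})^K$. Hence $(K+1)^r(K2^{-N})^K\ge\frac12$, which is the claim.

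(c) Fix $\epsilon'\in(\epsilon,\frac12)$. By the Gilbert–Varshamov bound there are $K$ words of length $s=O(\ln K)$ with mutual distances at least $\epsilon's$. Repeat each coordinate $\lfloor(N-1)/s\rfloor$ times, and pad with ones to length $N-1$. For small $c$, the resulting words $u'$ have mutual distances at least $\epsilon N$.

Let $D=\lfloor c\ln K\rfloor$. Restricted to these $K$ words, the polynomials of degree less than $D$ form a space of dimension at most $\sum_{i<D}\binom si$, which is less than $K$ for small $c$. Choose a nonzero vector $(\beta_{u'})$ orthogonal to this space. Complete each word by $u_N=\operatorname{sgn}\beta_{u'}$, with either sign when $\beta_{u'}=0$.

A polynomial of degree at most $D$ on the hypercube has the form $x_NA(x')+B(x')$, with $\deg A<D$. If every completed word were a strict local minimum, then $u_NA(u')<0$ for all of them. This would give $\sum\beta_{u'}A(u')<0$, contradicting orthogonality. □

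---

1. J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).
2. R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).
3. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985); E. Gardner, J. Phys. A **19**, L1047 (1986); J. Bruck and V. P. Roychowdhury, IEEE Trans. Inf. Theory **36**, 393 (1990).
4. J. J. Hopfield, D. I. Feinstein, and R. G. Palmer, Nature **304**, 158 (1983); I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).
5. R. Chaudhuri and I. Fiete, *Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes*, NeurIPS (2019).
6. P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. **58**, 913 (1987); C. M. Newman, Neural Networks **1**, 223 (1988); D. Krotov and J. J. Hopfield, arXiv:1606.01164.
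7. J. Komlós and R. Paturi, J. Comput. Syst. Sci. **47**, 350 (1993); T. F. Burns and T. Fukai, *Simplicial Hopfield networks*, ICLR (2023).
8. A. Dembo and O. Zeitouni, Phys. Rev. A **37**, 2134 (1988).
9. T.-D. Chiueh and R. M. Goodman, IEEE Trans. Neural Networks **2**, 275 (1991); M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, arXiv:1702.01929; C. Lucibello and M. Mézard, arXiv:2304.14964.
10. B. Hoover, D. H. Chau, H. Strobelt, P. Ram, and D. Krotov, *Dense associative memory through the lens of random features*, NeurIPS (2024).
11. J. Bruck and R. Smolensky, SIAM J. Comput. **21**, 33 (1992).
12. P. Indyk and R. Motwani, in *Proceedings of the 30th ACM Symposium on Theory of Computing* (1998), p. 604.
13. E. Fredkin, Commun. ACM **3**, 490 (1960); S. Droste, T. Jansen, and I. Wegener, Theor. Comput. Sci. **276**, 51 (2002).
14. T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965); Y. S. Abu-Mostafa and J. St. Jacques, IEEE Trans. Inf. Theory **31**, 461 (1985).
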